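\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inter}{int}

\title{Minimal positional consensus axioms for the row geometric mean ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The row geometric mean ranking of a pairwise comparison matrix is known to be characterized by anonymity, responsiveness and the preservation of every unanimous preference under aggregation. We require preservation, in groups of any size, only if each decision maker places the two alternatives at a pair of positions from a prescribed set $P$, and has no ties among the ranks or the comparisons. For $n\ge3$ alternatives, the weakened axioms force all strict preferences of the row geometric mean ranking if and only if $P$ has at least two pairs, some pair avoids the first position, and some pair avoids the last. Adding continuity then determines the ties as well. Thus it is enough to respect consensus within the top three, or consensus by a margin of $n-2$ positions, and both thresholds are optimal. For $n\ge6$, the second condition is no longer enough if it is imposed only on groups with fewer than $n-2$ members.

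\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 90B50, 91B08
\end{abstract}

\section{Introduction}\label{Sec1}

A pairwise comparison matrix records how many times a decision maker prefers each alternative to each other one \citep{Saaty1980}. Many procedures turn such a matrix into weights or a ranking, and axioms help to choose among them. The row geometric mean weights have been characterized by \citet{Fichtner1984}, \citet{BCG1987}, \citet{Barzilai1997} and \citet{Csato2019}.

\citet{Csato2018} gave a characterization of the induced \emph{ranking} by anonymity, responsiveness and \emph{aggregation invariance}. The last axiom says that a unanimous preference between two alternatives survives when the individual matrices are combined by the geometric mean. It covers every unanimous preference, including ties and preferences between neighbours at the bottom of the list. That paper asks whether aggregation invariance can be replaced.

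The weaker condition studied so far is \emph{group-coherence for choice} \citep{PerezMokotoff2016}, which protects only a unanimous winner; see \citet{BozokiCsato2026} for a recent overview. It is equivalent to aggregation invariance for weighting methods that are invariant to row multiplication \citep[Proposition~4.2]{Csato2017}. This equivalence rests on a cardinal assumption, which allows any two alternatives to be lifted to the top without changing their order. A general ranking method offers no such link between different parts of the list.

We determine in which parts of the list consensus has to be respected. Fix a set $P$ of pairs of positions. Our axiom applies only if, for each decision maker, the positions of $i$ and $j$ form a pair in $P$, the ranking has no ties, and all comparisons are different. It then forbids the group to rank $j$ strictly above $i$. For $n\ge3$, Theorem~\ref{Theo} identifies exactly the sets $P$ for which this axiom, anonymity and responsiveness force every strict preference of the row geometric mean ranking. One pair of positions is never enough. Two or more pairs are enough unless all of them involve the first position or all of them involve the last. For instance, an axiom that looks only at the first three places of the individual rankings determines the whole ranking up to tie-breaking, however large $n$ is. The theorem assumes neither continuity nor measurability.

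The proof of \citet{Csato2018} works with matrices in which two alternatives are tied, and our axiom cannot be applied to them. We use convex separation and averaging over relabellings instead. These tools come from the characterizations of scoring rules \citep{Smith1973,Young1975,Myerson1995}. The idea that transitivity links the separating functionals of three pairs appears in \citet{GilboaSchmeidler2003}. The additional difficulty here is that the convex sets given by consensus for $i$ over $j$ and for $j$ over $i$ are not known to cover the space. We overcome it by constructing matrices at which too few pairs of alternatives could occupy the positions in $P$.

Related consistency conditions characterize the Borda rule \citep{Young1974,NitzanRubinstein1981}. \citet{Maskin2025} uses a much weakened consistency condition for this purpose, together with an independence axiom and continuity. We are not aware of an earlier classification by positions in either setting.

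Section~\ref{Sec2} fixes the notation and Section~\ref{Sec3} states the axioms. Their geometric consequences are derived in Section~\ref{Sec4}. Section~\ref{Sec5} constructs the ranking methods behind the negative results. The classification is proved in Section~\ref{Sec6}, and Section~\ref{Sec7} concludes.

\section{Preliminaries}\label{Sec2}

The set of alternatives is $N=\{1,\dots,n\}$, where $n\ge3$ is fixed.

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j\in N$.
\end{definition}

We identify $\mathbf A$ with the skew-symmetric matrix $x=[\log a_{ij}]$. The \emph{aggregate} of several pairwise comparison matrices is their entrywise geometric mean \citep{AczelSaaty1983}, which becomes the arithmetic mean in this notation. Put
\[
s_i(x)=\frac1n\sum_{k\in N}x_{ik},\qquad c_{ij}(x)=x_{ij}-s_i(x)+s_j(x).
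\]
The argument $x$ is often omitted. The \emph{scores} $s_i$ sum to zero. A skew-symmetric matrix is \emph{balanced} if all its row sums are zero. The matrix $c(x)$ is always balanced.

For $i\ne j$, let $e^{ij}$ have $1$ in entry $(i,j)$, $-1$ in entry $(j,i)$, and zeros elsewhere. Let $e^{ii}=0$ and $d^i=\sum_k e^{ik}$. Since $x=c(x)+\sum_i d^is_i$ and $\sum_i d^i=0$, we have
\begin{equation}\label{Eq_dec}
x=c(x)+(d^1-d^2)\,\frac{s_1-s_2}{2}+\sum_{k\ge3}d^k\left(s_k-\frac{s_1+s_2}{2}\right).
\end{equation}

\begin{definition}
\emph{Ranking method}: A mapping $g$ that assigns a complete and transitive relation $\succeq^g_x$ on $N$ to each real skew-symmetric $n\times n$ matrix $x$.
\end{definition}

The indices of $\succeq^g_x$ are dropped when they are clear. In a ranking without ties, the best alternative has \emph{position} $1$ and the worst has position $n$.

\begin{definition}
\emph{Row geometric mean ranking method} ($RGM$): $i\succeq^{RGM}_x j$ if and only if $s_i(x)\ge s_j(x)$. A ranking method $g$ \emph{refines} $RGM$ if $s_i(x)>s_j(x)$ always implies $i\succ^g_x j$.
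\end{definition}

A refinement can differ from $RGM$ only by breaking ties between equal row products.

\begin{definition}
\emph{Generic matrix}: A matrix $x$ is \emph{generic} for $g$ if its off-diagonal entries are pairwise different and $\succeq^g_x$ has no ties.
\end{definition}

\section{Axioms}\label{Sec3}

The first three axioms are those of \citet{Csato2018}. For a permutation $\sigma$ of $N$, define $\sigma x$ by $(\sigma x)_{\sigma(i)\sigma(j)}=x_{ij}$.

\begin{axiom}
\emph{Anonymity} ($ANO$): $i\succeq_x j$ if and only if $\sigma(i)\succeq_{\sigma x}\sigma(j)$, for all $x$, $\sigma$, $i$ and $j$.
\end{axiom}

\begin{axiom}
\emph{Responsiveness} ($RES$): If $i\ne j$ and $i\succeq_x j$, then $i\succ_{x+\varepsilon e^{ij}}j$ for all $\varepsilon>0$.
\end{axiom}

\begin{axiom}
\emph{Aggregation invariance} ($AI$): If $i\succeq j$ at each of the matrices $x^1,\dots,x^M$, then $i\succeq j$ at their aggregate. This preference is strict if one of the $M$ preferences is strict.
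\end{axiom}

$RGM$ is the only method with these three properties \citep[Theorem~6.1]{Csato2018}. To weaken $AI$, call a nonempty set $P\subseteq\{(p,q):1\le p<q\le n\}$ a \emph{pattern}. In a ranking without ties, $(i,j)$ is a \emph{$P$-pair} if $i$ has position $p$ and $j$ has position $q$ for some $(p,q)\in P$.

\begin{axiom}
\emph{Positional consensus} ($PC(P)$): Let $M\ge1$ and let $x^1,\dots,x^M$ be generic matrices, not necessarily different. If $(i,j)$ is a $P$-pair in the ranking of each of them, then $i\succeq j$ at their aggregate.
\end{axiom}

$AI$ implies $PC(P)$, and a smaller pattern gives a weaker axiom.

\begin{example}\label{Ex_patterns}
The following patterns have direct interpretations.
\begin{itemize}
\item $W_t=\{(p,q):q-p\ge t\}$, where $1\le t\le n-1$: everybody ranks $i$ at least $t$ positions above $j$.
\item $T_r=\{(p,q):p<q\le r\}$, where $2\le r\le n$: everybody has both alternatives on a shortlist of length $r$ and prefers $i$.
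\item $\{(1,q):2\le q\le n\}$: everybody ranks $i$ first, as in group-coherence for choice.
\end{itemize}
\end{example}

\begin{definition}
\emph{Rich pattern}: A pattern $P$ is \emph{rich} if $|P|\ge2$, some $(p,q)\in P$ has $p>1$, and some $(p,q)\in P$ has $q<n$.
\end{definition}

The last axiom will serve only to settle ties.

\begin{axiom}
\emph{Continuity} ($CON$): The set $\{x:i\succ_x j\}$ is open for all $i,j\in N$.
\end{axiom}

\begin{remark}\label{Rem_dual}
The \emph{dual} of $g$ is the method $g^*$ with $i\succeq^{g^*}_x j$ if and only if $j\succeq^g_{-x}i$. Passing to the dual preserves $ANO$, $RES$ and the property of refining $RGM$. It turns $PC(P)$ into $PC(P^*)$, where $P^*=\{(n+1-q,n+1-p):(p,q)\in P\}$. The pattern $P^*$ is rich if and only if $P$ is.
\end{remark}

\section{Implications of the axioms}\label{Sec4}

Throughout this section, $g$ satisfies $ANO$, $RES$ and $PC(P)$, and $|P|\ge2$.

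Aggregation produces only rational convex combinations. To use convexity without any regularity of $g$, we write the entries in rational coordinates. Fix a nonzero finite-dimensional $\mathbb Q$-subspace $F\subseteq\mathbb R$ with basis $\omega_1,\dots,\omega_m$, and put
\[
U=\mathbb R^m,\qquad \omega(f)=\sum_{r=1}^m\omega_rf_r,\qquad U_+=\{f\in U:\omega(f)>0\}.
\]
Let $V$ be the real vector space of skew-symmetric $n\times n$ matrices with entries in $U$. Applying $\omega$ entrywise identifies the \emph{rational points} of $V$, those with entries in $\mathbb Q^m$, with the skew-symmetric matrices over $F$. Thus $g$ assigns a ranking to every rational point. The reader may think of $F=\mathbb Q$ and $U=\mathbb R$ at first reading.

On $V$, the maps $s_i$ and $c_{ij}$ take values in $U$, and \eqref{Eq_dec} remains valid. Let $Z\subseteq V$ be the subspace of balanced matrices. For a real skew-symmetric matrix $y$ and $f\in U$, write $yf=[y_{ij}f]\in V$.

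\begin{lemma}\label{L_dense}
For any finite set $X$ of rational points, there are arbitrarily small rational $y\in V$ such that $x+y$ is generic for all $x\in X$.
\end{lemma}

\begin{proof}
Fix a rational $f\in U_+$. Let $y=\sum_{i<j}\zeta_{ij}e^{ij}f$, where the $\zeta_{ij}$ are independent and uniform on a set of $L$ small rational numbers. By $RES$, if the other coefficients are fixed, at most one value of $\zeta_{ij}$ makes $i$ and $j$ tie at $x+y$. So this tie has probability at most $1/L$. The same bound holds for the equality of two given off-diagonal entries. The number of these events does not depend on $L$, so all of them can be avoided when $L$ is large.
\end{proof}

For $i\ne j$, let $C_{ij}$ be the set of generic rational points at which $(i,j)$ is a $P$-pair. Define
\begin{align*}
K_{ij}&=\overline{\operatorname{conv}}\,\{x+e^{ij}f:x\in C_{ij},\ f\in U_+\text{ rational}\},\\
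R_{ij}&=\{y\in V:K_{ij}+y\subseteq K_{ij}\},\\
D(x)&=\{(i,j):x\in R_{ij}\}.
\end{align*}
By $ANO$, $\sigma C_{ij}=C_{\sigma(i)\sigma(j)}$, and likewise for $K_{ij}$ and $R_{ij}$. In particular, these sets are nonempty by Lemma~\ref{L_dense}. The set $R_{ij}$ is the recession cone of $K_{ij}$. It is a closed convex cone, and it contains every limit of points $x^\nu/\nu$ with $x^\nu\in K_{ij}$ and $\nu\to\infty$ \citep[Section~8]{Rockafellar1970}. The definitions give $C_{ij}\subseteq K_{ij}$ and $e^{ij}f\in R_{ij}$ for all $f\in U_+$.

\begin{lemma}\label{L_int}
If $x\in\inter K_{ij}$ is rational, then $i\succ_x j$.
\end{lemma}

\begin{proof}
In finite dimension, a convex set and its closure have the same interior. Hence $x$ is a convex combination of the rational points generating $K_{ij}$. By Carath\'eodory's theorem, they can be chosen affinely independent. The weights are then the unique solution of a rational linear system, so they are rational. Therefore $x=x'+e^{ij}f$, where $f\in U_+$ is rational and $x'$ is an aggregate of members of $C_{ij}$, with repetitions. $PC(P)$ gives $i\succeq_{x'}j$, and $RES$ gives $i\succ_x j$.
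\end{proof}

\begin{lemma}\label{L_cover}
Each $R_{ij}$ has nonempty interior and is contained in $K_{ij}$. For every $x\in V$, there is a ranking $\pi$ without ties such that
\begin{itemize}
\item[(a)] all $P$-pairs of $\pi$ belong to $D(x)$, and in particular $|D(x)|\ge2$;
\item[(b)] $i$ is above $j$ in $\pi$ whenever $x\in\inter R_{ij}$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{L_dense}, there are generic rational points $x^\nu$ with $x^\nu-\nu x\to0$. Pass to a subsequence on which the ranking is a constant $\pi$. If $(i,j)$ is a $P$-pair of $\pi$, then $x^\nu\in K_{ij}$, so $x\in R_{ij}$. This proves (a).

For $x=0$, the same argument gives $0\in K_{ij}$ for some pair, hence for all pairs. Thus $R_{ij}\subseteq K_{ij}$. The finitely many closed cones $R_{ij}$ cover $V$, so one of them, and hence each, has nonempty interior. Finally, if $x\in\inter R_{ij}$, then $x^\nu\in\inter R_{ij}\subseteq\inter K_{ij}$ for large $\nu$, and Lemma~\ref{L_int} gives (b).
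\end{proof}

Below, a \emph{functional} is a real-valued linear map.

\begin{lemma}\label{L_sep}
There are functionals $\eta,\theta,\alpha,\alpha',\beta_1,\beta_2,\beta_3$ on $U$, with $\beta_1+\beta_2+\beta_3=0$, such that
\begin{align}
\mu_{ij}&=\eta(c_{ij})+\theta(s_i-s_j),\label{Eq_mu}\\
\lambda_{ijk}&=\alpha(c_{ij}-c_{jk})+\alpha'(c_{ij}-c_{ki})+\beta_1(s_i)+\beta_2(s_j)+\beta_3(s_k)\label{Eq_lambda}
\end{align}
are nonzero on $V$ and nonnegative on $K_{ij}$, for all distinct $i,j,k$.
\end{lemma}

\begin{proof}
Let $r\in\{2,3\}$, and let $\sigma$ be the cycle $(1\,\dots\,r)$. The subspace of matrices fixed by $\sigma$ misses $\inter K_{12}$. Otherwise the intersection would contain a rational point. There $1\succ2$ by Lemma~\ref{L_int}, and $ANO$ would give $2\succ1$ if $r=2$, or $2\succ3\succ1$ if $r=3$.

Hence some functional $\varphi$ vanishes on this subspace and is positive on $\inter K_{12}$. Permutations of $\{r+1,\dots,n\}$ preserve both sets, so after averaging we may assume that $\varphi$ is invariant under them. Then $\varphi$ does not depend on $x_{kl}$ for $k,l>r$, because exchanging $k$ and $l$ changes the sign of this entry. For $i\le r$, it depends on the entries $x_{ik}$ with $k>r$ only through their sum. Consequently,
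\begin{equation}\label{Eq_form}
\varphi\text{ is a sum of functionals of }c_{ij}\text{ and of }s_i,\text{ where }i,j\le r.
\end{equation}

If $r=2$, then $\varphi+\varphi\circ\sigma=0$, so $\varphi=(\varphi-\varphi\circ\sigma)/2$ has the form of $\mu_{12}$. If $r=3$, then $\varphi+\varphi\circ\sigma+\varphi\circ\sigma^2=0$. Subtract one third of this sum from $\varphi$. In the resulting expression, the coefficients of $c_{12},c_{23},c_{31}$ sum to zero, and so do those of $s_1,s_2,s_3$. This is the form of $\lambda_{123}$. Relabelling gives the other indices.
\end{proof}

The next two lemmata show that $\lambda_{ijk}$ depends on the scores only. They apply to any functionals of the form \eqref{Eq_lambda} with the properties in Lemma~\ref{L_sep}. If $n=3$, then $c_{12}=c_{23}=c_{31}$, so we can set $\alpha=\alpha'=0$ at once.

\begin{lemma}\label{L_five}
If $n\ge5$, then $\alpha=\alpha'=0$. If $n=4$, then $\alpha=0$ or $\alpha'=0$.
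\end{lemma}

\begin{proof}
Let $n\ge4$, and take $f\in U$ such that $\rho=\alpha(f)$ and $\rho'=\alpha'(f)$ are not both zero. Say that $(i,j)$ \emph{passes} at a real balanced matrix $y$ if
\begin{equation}\label{Eq_pass}
\rho\,(y_{ij}-y_{jk})+\rho'(y_{ij}-y_{ki})\ge0\qquad\text{for all }k\ne i,j.
\end{equation}
Every pair in $D(yf)$ passes. By Lemma~\ref{L_cover}, at least two pairs pass at every $y$.

Since $y$ is balanced, $\sum_{k\ne i,j}y_{jk}=\sum_{k\ne i,j}y_{ki}=y_{ij}$. Hence the left-hand sides of \eqref{Eq_pass} add up to $(\rho+\rho')(n-3)y_{ij}$.

Suppose that $\rho+\rho'=0$. Then a passing pair has equality for every $k$, that is, $y_{ki}=y_{jk}$. This equation defines a proper subspace of the balanced matrices, as it fails for $e^{ki}+e^{il}+e^{lk}$ with $l\notin\{i,j,k\}$. Finitely many proper subspaces do not cover the space, so no pair passes at some $y$, a contradiction.

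We can therefore rescale $f$ to have $\rho+\rho'=1$. A pair with $y_{ij}<0$ then fails. Transposing $y$ and reversing all pairs exchanges the roles of $\rho$ and $\rho'$ in \eqref{Eq_pass}, so it suffices to consider $\rho\ge1/2$.

\medskip
\emph{I. The case $1/2\le\rho<1$.} Let $h^{uv}=n\,c(e^{uv})$ and $h=h^{12}$. Then $h_{12}=n-2$, $h_{2l}=h_{l1}=1$ for $l\ge3$, and $h_{ij}=0$ for $i,j\ge3$. For $l\ge3$, the pair $(2,l)$ fails at $h$ with $k=1$, where the left-hand side is $-\rho'(n-3)$. The pair $(l,1)$ fails with $k=2$, where it is $-\rho(n-3)$. Hence every pair meeting $\{1,2\}$ fails, apart from $(1,2)$.

For a pair disjoint from $\{1,2\}$, the left-hand side is $\rho'-\rho$ if $k=1$, it is $\rho-\rho'$ if $k=2$, and it is zero otherwise. If $\rho>1/2$, then only $(1,2)$ can pass at $h$, a contradiction.

If $\rho=1/2$, take $y=\sum_{u=1}^{n-1}\varepsilon^uh^{u,u+1}$ with a small $\varepsilon>0$. Given $(i,j)\ne(1,2)$, let $u$ be the smallest index for which $\{u,u+1\}$ meets $\{i,j\}$. Then $(i,j)\ne(u,u+1)$ by minimality. The earlier terms of $y$ contribute zero to \eqref{Eq_pass} for every $k$. The term of index $u$ contributes a negative multiple of $\varepsilon^u$ for some $k$. Thus $(i,j)$ fails, and we have the same contradiction.

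\medskip
\emph{II. The case $\rho\ge1$.} Let $z=e^{12}+e^{23}+\dots+e^{n1}$, and read indices modulo $n$. The pair $(j+1,j)$ fails at $z$. For any other pair $(i,j)$, take $k=j+1$. Then \eqref{Eq_pass} requires $z_{ij}\ge1$ if $i=j+2$, and $z_{ij}\ge\rho$ otherwise. Here $z_{ij}=0$ unless $i=j-1$, and $j-1\ne j+2$ as $n\ge4$. So no pair passes if $\rho>1$, a contradiction. If $\rho=1$, only the pairs $(j-1,j)$ can pass.

Let $\rho=1$ and $n\ge5$. The complement of the $n$-cycle is a connected graph. Hence arbitrary values on the cycle extend to a balanced matrix: choose the entries along a spanning tree of the complement, starting from its leaves, to make the row sums zero. Take a balanced $y$ with $y_{12}<y_{23}<\dots<y_{n1}$. At $z+\varepsilon y$, for small $\varepsilon>0$, still only the pairs $(j-1,j)$ can pass. Such a pair also needs $y_{j-1,j}\ge y_{j,j+1}$. This leaves only $(n,1)$, a contradiction.

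\medskip
Thus no such $f$ exists if $n\ge5$. If $n=4$, we have shown that $\alpha(f)\alpha'(f)=0$ for all $f$, so one of the two functionals is zero.
\end{proof}

For four alternatives, counting pairs is not enough, and responsiveness is needed again.

\begin{lemma}\label{L_four}
If $n=4$, then $\alpha=\alpha'=0$.
\end{lemma}

\begin{proof}
Suppose not. The dual method has the sets $-K_{ji}$ in place of $K_{ij}$, and $x\mapsto\lambda_{jik}(-x)$ has the form \eqref{Eq_lambda} with $\alpha$ and $\alpha'$ exchanged. By Lemma~\ref{L_five}, we may thus assume that $\alpha\ne0$ and $\alpha'=0$. If $\{i,j,k,l\}=N$, then $c_{ij}-c_{jk}=c_{jl}$, so
\[
\lambda_{ijk}=\alpha(c_{jl})+B_{ijk},\qquad B_{ijk}=\beta_1(s_i)+\beta_2(s_j)+\beta_3(s_k).
\]
Choose $f_0\in U$ with $\alpha(f_0)=1$.

\medskip
\emph{I. The pattern is $P=\{(p,q),(q,r)\}$ for some $p<q<r$.} Let $y$ be a real balanced matrix with nonzero off-diagonal entries, and say that $i$ \emph{beats} $j$ if $y_{ij}>0$. If $(i,j)\in D(yf_0)$, then $j$ beats both remaining alternatives, so it is beaten by $i$ only.

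Every alternative is beaten once or twice, and there are six comparisons. Hence exactly two alternatives are beaten once. Call them $v$ and $w$, where $v$ beats $w$, and let $u$ be the one that beats $v$. Then $u,v,w$ are distinct and $D(yf_0)\subseteq\{(u,v),(v,w)\}$. Lemma~\ref{L_cover} gives the form of $P$. It follows that every $D(x)$ contains two pairs of the form $(i,j),(j,k)$.

\medskip
\emph{II. We have $\beta_1=\beta_2=\beta_3=0$.} Since the scores sum to zero,
\[
\lambda_{123}+\lambda_{143}=B_{123}+B_{143}=(2\beta_1-\beta_2)(s_1)+(2\beta_3-\beta_2)(s_3).
\]
If this vanishes identically, the claim follows from $\beta_1+\beta_2+\beta_3=0$. Otherwise choose scores that make it negative. The entries $c_{24}$ and $c_{34}$ can be chosen freely and independently of the scores. So there is $x'\in V$ with $\lambda_{123}(x')=\lambda_{143}(x')<0$ and $\lambda_{231}(x')<0$.

Let $x=(e^{12}+e^{23}+e^{31})f_0+\varepsilon x'$ with a small $\varepsilon>0$. The first term gives $\alpha(c_{jl})<0$ for $(j,l)=(2,1),(3,2),(1,3)$. Hence $D(x)$ is contained in $\{(1,2),(2,3),(3,1),(1,4),(2,4),(3,4)\}$. The functionals $\lambda_{123}$, $\lambda_{231}$ and $\lambda_{143}$ vanish at the first term, so they are negative at $x$. Therefore $D(x)\subseteq\{(3,1),(2,4),(3,4)\}$, contrary to Step~I.

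\medskip
\emph{III. Responsiveness is violated.} For $f\in U_+$, we have $0\le\lambda_{123}(e^{12}f)=\alpha(f)/4$. Since $U_+$ is open and $\alpha\ne0$, it follows that $\alpha>0$ on $U_+$. Fix a rational $f\in U_+$. The table lists five balanced matrices, their alternatives $u,v,w$ from Step~I, and the remaining alternative $o$.
\[
\begin{array}{c|rrrrrr|cccc}
 & y_{12}&y_{13}&y_{14}&y_{23}&y_{24}&y_{34}&u&v&w&o\\ \hline
y^1&-2&-1& 3& 2&-4&1&4&2&3&1\\
y^2& 2&-3& 1& 4&-2&1&2&3&1&4\\ \hline
y^3&-6& 7&-1&-1&-5&6&1&3&4&2\\
y^4&-2& 5&-3& 1&-3&6&3&4&2&1\\
y^5& 2& 3&-5& 3&-1&6&3&4&1&2
\end{array}
\]
Here $y^2-y^1=y^4-y^3=y^5-y^4=c(8e^{12})$. By Lemma~\ref{L_dense}, there is a small rational $\delta\in V$ such that
\begin{gather*}
x^1=y^1f+\delta,\qquad x^2=x^1+8e^{12}f,\\
x^3=y^3f+\delta,\qquad x^4=x^3+8e^{12}f,\qquad x^5=x^4+8e^{12}f
\end{gather*}
are generic, and $\alpha(c_{ij}(x^\nu))$ has the sign of $y^\nu_{ij}$ for $1\le\nu\le5$. Since $C_{ij}\subseteq K_{ij}$, the $P$-pairs at $x^\nu$ must be $(u,v)$ and $(v,w)$. So $u,v,w$ have positions $p,q,r$, and the position of $o$ is the same in all five rankings.

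At $x^2$ we have $2\succ1$. By $RES$, the same holds at $x^1$. Hence $o$ is below $v$, and so below $u$. This gives $1\succ2$ at $x^3$, and by $RES$ also at $x^4$ and $x^5$. But then $o$ is above $w$ at $x^4$ and below $w$ at $x^5$, a contradiction.
\end{proof}

\begin{lemma}\label{L_bal}
$Z\subseteq R_{ij}$ for all $i\ne j$.
\end{lemma}

\begin{proof}
Among the functionals that are nonnegative on $R_{12}$, choose finitely many that span all of them, and let $\psi_{12}$ be their sum. Then $\psi_{12}\ge0$ on $R_{12}$. If it vanishes at $x\in R_{12}$, then so does every functional that is nonnegative on $R_{12}$. As $R_{12}$ is a closed convex cone,
\begin{equation}\label{Eq_lin}
x\in R_{12}\text{ and }\psi_{12}(x)=0\quad\Longrightarrow\quad -x\in R_{12}.
\end{equation}
Averaging over the permutations of $\{3,\dots,n\}$ preserves both properties. As in \eqref{Eq_form}, we may assume that the relabelled functionals are $\psi_{ij}=\gamma(c_{ij})+\gamma_1(s_i)+\gamma_2(s_j)$. We will show that $\gamma=0$.

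By Lemmata~\ref{L_sep}--\ref{L_four}, $\alpha=\alpha'=0$, and there is $f\in U$ such that the numbers $b_r=\beta_r(f)$ are not all zero. Their sum is zero. We construct $\xi\in\mathbb R^n$ and a real balanced matrix $y$ with nonzero off-diagonal entries such that at most one pair $(i,j)$ satisfies both $y_{ij}>0$ and
\begin{equation}\label{Eq_b}
b_1\xi_i+b_2\xi_j+b_3\xi_k\ge0\qquad\text{for all }k\ne i,j.
\end{equation}
Let $y$ be the sum of $e^{ji}+e^{i1}+e^{1n}+e^{nj}$ over all $i<j$ with $(i,j)\ne(1,n)$. It is balanced, $y_{1n}>0$, and all its other entries above the diagonal are negative.
\begin{itemize}
\item Suppose that $b_3=0$. Choose $\xi$ with $b_1\xi_1>\dots>b_1\xi_n$. Then \eqref{Eq_b} requires $i<j$, so only $(1,n)$ remains.
\item Suppose that $b_3\ne0$. Rescale $f$ so that $b_3=-1$ and $b_1+b_2=1$. Assume first that $b_1\ge b_2$. As $b_2\le1/2$ and $b_1b_2\le1/4$, there is $\kappa$ with $\max\{0,b_2\}<\kappa<\min\{1,1/b_1\}$. Take $\xi=(1,0,\dots,0,\kappa)$. A pair avoiding alternative $1$ violates \eqref{Eq_b} with $k=1$. A pair $(i,1)$ with $i<n$ violates it with $k=n$. Among the other pairs, only $(1,n)$ has $y_{ij}>0$. If $b_1<b_2$, exchange the roles of $i$ and $j$ and use $-y$.
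\end{itemize}
If $\gamma\ne0$, choose $f'\in U$ with $\gamma(f')=1$, and let $x=yf'+\varepsilon\sum_i\xi_id^if$ with a small $\varepsilon>0$. Take $(i,j)\in D(x)$. The inequalities $\lambda_{ijk}(x)\ge0$ give \eqref{Eq_b}, and $0\le\psi_{ij}(x)=y_{ij}+O(\varepsilon)$ gives $y_{ij}>0$. Hence $|D(x)|\le1$, contrary to Lemma~\ref{L_cover}.

So $\gamma=0$, and every $\psi_{ij}$ vanishes on $Z$. By Lemma~\ref{L_cover} and \eqref{Eq_lin}, $Z$ is covered by the finitely many subspaces $R_{ij}\cap(-R_{ij})$. It is therefore contained in one of them, and by relabelling in all of them.
\end{proof}

\section{Analysis of three ranking methods}\label{Sec5}

The methods of this section mark the limits of the characterization. Their definitions do not refer to labels, so they are anonymous. A \emph{winner} is an alternative with the highest score.

\begin{definition}
\emph{Winners first method}: The winners are tied at the top. The other alternatives follow in the order given by $RGM$ on the submatrix obtained by deleting the winners.
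\end{definition}

\begin{proposition}\label{P_win}
The winners first method satisfies $ANO$ and $RES$, and it satisfies $PC(P)$ if $p=1$ for all $(p,q)\in P$. It does not refine $RGM$.
\end{proposition}

\begin{proof}
Let $i\succeq j$ and increase $x_{ij}$. If $i$ was a winner, it becomes the only one. Otherwise $j$ was not a winner either, and it does not become one. Then either $i$ becomes a winner, or the set of winners is unchanged and the responsiveness of $RGM$ applies to the submatrix. In all cases $i\succ j$ after the change.

The only winner of each individual matrix is the only winner of the aggregate, which gives $PC(P)$. At $x=3e^{12}+e^{23}$, alternative $1$ is the only winner and $2\succ3$, although $s_2=-2/n<-1/n=s_3$.
\end{proof}

The second method reserves two given positions for the alternatives of the largest comparison. It uses the objective of \citet{Kemeny1959} as a secondary criterion. Rules that weight a comparison by the positions of its alternatives have been studied by \citet{Lederer2024}.

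\begin{definition}
\emph{Largest comparison method}: Fix positions $p<q$. For a ranking $\pi$ without ties, let $\pi_r$ be the alternative in position $r$, and put
\[
\Phi_\pi(x)=\Bigl(x_{\pi_p\pi_q},\ \sum_{r<r'}x_{\pi_r\pi_{r'}}\Bigr).
\]
Call $\pi$ \emph{optimal} if it maximizes $\Phi_\pi(x)$ lexicographically. Say that $i$ \emph{dominates} $j$ if $i$ is above $j$ in every optimal ranking. The alternatives are ranked by the length of the longest domination chain starting from them, with longer chains ranked higher.
\end{definition}

\begin{proposition}\label{P_single}
The largest comparison method satisfies $ANO$, $RES$ and $PC(\{(p,q)\})$. If $n\ge4$, it does not refine $RGM$.
\end{proposition}

\begin{proof}
Domination is a strict partial order, and $i\succ j$ whenever $i$ dominates $j$. Thus, if $i\succeq j$, some optimal ranking has $i$ above $j$. Increasing $x_{ij}$ strictly increases $\Phi_\pi$ in the lexicographic order if $i$ is above $j$ in $\pi$, and strictly decreases it otherwise. After the change, $i$ therefore dominates $j$. This proves $RES$.

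If the method gives no ties, some domination chain contains all $n$ alternatives. Then there is only one optimal ranking, and the method returns it. So if $i$ and $j$ have positions $p$ and $q$ at a generic matrix, $x_{ij}$ is strictly larger than every other off-diagonal entry. This property passes to the aggregate, where $i$ consequently dominates $j$.

At $x=3e^{12}+2\sum_{k\ge3}(e^{2k}+e^{k1})$, the unique largest entry is $x_{12}$, so $1\succ2$. However, $s_1=-s_2=(7-2n)/n<0$ if $n\ge4$.
\end{proof}

The third method concerns the size of the group.

\begin{definition}
\emph{Middle pair method}: Fix an integer $t$ with $n/2+1\le t\le n-2$. Two alternatives form the \emph{middle pair} if $n-t$ of the others have higher scores than both, and the remaining $t-2$ have lower scores than both. The method follows $RGM$, except that in the middle pair $\{u,v\}$, if it exists, $u\succeq v$ if and only if $x_{uv}\ge0$.
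\end{definition}

\begin{proposition}\label{P_middle}
The middle pair method satisfies $ANO$ and $RES$. It meets the requirement of $PC(W_t)$ for all groups of size $M<(n-2)/(n-1-t)$. It does not refine $RGM$.
\end{proposition}

\begin{proof}
Let $i\succeq j$ and increase $x_{ij}$. Then $s_i$ increases, $s_j$ decreases, and no other score changes. Suppose that $\{i,j\}$ was not the middle pair. Then $s_i\ge s_j$, so the two scores move apart and the pair does not become the middle pair. Suppose that it was the middle pair. Then $x_{ij}$ becomes positive, and the pair can cease to be the middle pair only if $s_i>s_j$ after the change. In both cases $i\succ j$ after the change.

A middle pair occupies positions $n-t+1$ and $n-t+2\le t$, which do not occur in $W_t$. If $(i,j)$ is a $W_t$-pair, at most $n-1-t$ of the other $n-2$ alternatives fail to lie between $i$ and $j$. As $M(n-1-t)<n-2$, some alternative $k$ lies between them in all $M$ rankings. Then $s_i>s_k>s_j$ in each individual matrix, hence in the aggregate. There $\{i,j\}$ is not the middle pair, so $i\succ j$.

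Finally, take a matrix with distinct scores and middle pair $\{u,v\}$, where $s_u>s_v$. Adding a suitable balanced matrix makes $x_{uv}$ negative without changing the scores, and then $v\succ u$.
\end{proof}

\section{A classification of the positional consensus axioms}\label{Sec6}

The first two methods of Section~\ref{Sec5}, together with duality, account for all patterns that fail.

\begin{theorem}\label{Theo}
Let $n\ge3$ and let $P$ be a pattern. Every ranking method satisfying $ANO$, $RES$ and $PC(P)$ refines the row geometric mean ranking method if and only if $P$ is rich.
\end{theorem}

\begin{proof}
Suppose that $P$ is not rich. If all its pairs have $p=1$, use Proposition~\ref{P_win}. If all have $q=n$, use the dual of the winners first method. Otherwise $P=\{(p,q)\}$ with $1<p<q<n$, so $n\ge4$ and Proposition~\ref{P_single} applies.

Now let $P$ be rich, and let $g$ satisfy the three axioms. Two different pairs of $P$ differ in the first or in the second coordinate. By Remark~\ref{Rem_dual}, we may assume that two pairs differ in the second. Take a real matrix $\bar x$ with $s_1(\bar x)>s_2(\bar x)$. By $ANO$, it is enough to prove $1\succ_{\bar x}2$. Apply Section~\ref{Sec4} with $F$ equal to the $\mathbb Q$-span of the entries of $\bar x$.

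\medskip
\emph{I. For $f\in U_+$, we have $(d^1-d^2)f\in R_{12}$ and $-d^if\notin R_{ij}$.} The first claim follows from Lemma~\ref{L_bal}, since $(d^1-d^2)f$ differs from $ne^{12}f$ by an element of $Z$. The same lemma shows that $\mu_{12}$ in \eqref{Eq_mu} vanishes on $Z$. Hence $\eta=0$ and $\theta\ne0$. The first claim gives $\theta\ge0$ on the open set $U_+$, so $\theta>0$ there. Therefore $\mu_{ij}(-d^if)=-\theta(f)<0$.

\medskip
\emph{II. For $f\in U_+$ and distinct $i,j,k$, we have $-d^kf\in R_{ij}$.} By Lemma~\ref{L_cover}(a), $D(-d^kf)$ contains two pairs with different second members. One of them does not end in $k$. By Step~I, it does not start with $k$ either. The claim thus holds for one pair avoiding $k$, and by relabelling for all of them.

\medskip
\emph{III. For $f\in U_+$ and distinct $i,j,k$, we have $d^kf\in R_{ij}$.} By \eqref{Eq_dec}, Lemma~\ref{L_bal} and Steps~I and~II, $R_{12}$ contains the open set on which
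\[
s_1-s_2\in U_+\qquad\text{and}\qquad\frac{s_1+s_2}{2}-s_l\in U_+\quad\text{for all }l\ge3.
\]
At $d^1f$, these expressions equal $f$ and $f/2$. Hence $d^1f\in\inter R_{12}$, and by relabelling $d^1f\in\inter R_{1j}$ for all $j\ne1$. By Lemma~\ref{L_cover}(b), the ranking $\pi$ associated with $d^1f$ puts alternative $1$ first. Since $P$ has a pair with $p>1$, some $P$-pair $(i,j)$ of $\pi$ avoids alternative $1$. Then $d^1f\in R_{ij}$ by Lemma~\ref{L_cover}(a), and relabelling proves the claim.

\medskip
Every element of $U$ is a difference of two elements of $U_+$. So Steps~II and~III give $d^kf\in R_{12}$ for all $k\ge3$ and all $f\in U$. By \eqref{Eq_dec}, $R_{12}$ now contains the open half-space $\{x\in V:s_1-s_2\in U_+\}$. The matrix $\bar x$ is a rational point of this half-space. Since $R_{12}\subseteq K_{12}$, Lemma~\ref{L_int} gives $1\succ_{\bar x}2$.
\end{proof}

\begin{corollary}\label{C_char}
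Let $n\ge3$ and let $P$ be rich. The row geometric mean ranking method is the unique ranking method satisfying $ANO$, $RES$, $PC(P)$ and $CON$.
\end{corollary}

\begin{proof}
$RGM$ has these properties, and any method with them refines $RGM$ by Theorem~\ref{Theo}. Suppose that $s_i(x)=s_j(x)$ and $i\succ_x j$. By $CON$, $i\succ j$ also holds at $x-\varepsilon e^{ij}$ for small $\varepsilon>0$. There $s_j>s_i$, a contradiction.
\end{proof}

\begin{remark}
For $n\ge4$, $CON$ cannot be omitted from Corollary~\ref{C_char}. Modify $RGM$ only at $e^{12}+e^{23}+e^{31}$ and its relabellings, by placing the three alternatives of the cycle, tied, above the others. This anonymous method refines $RGM$, so it is responsive. It also agrees with $RGM$ at every generic matrix, so it satisfies each $PC(P)$.
\end{remark}

\begin{corollary}\label{C_sharp}
Let $n\ge3$. Call a condition \emph{sufficient} if, together with $ANO$ and $RES$, it forces a ranking method to refine $RGM$.
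\begin{itemize}
\item[(a)] Every inclusion-minimal pattern $P$ for which $PC(P)$ is sufficient has exactly two pairs.
\item[(b)] $PC(T_r)$ is sufficient if and only if $r\ge3$.
\item[(c)] $PC(W_t)$ is sufficient if and only if $t\le n-2$.
\item[(d)] If $n/2+1\le t\le n-2$, then $PC(W_t)$ restricted to groups with fewer than $(n-2)/(n-1-t)$ members is not sufficient. For $t=n-2$ and $n\ge6$, this bound is $n-2$.
\end{itemize}
\end{corollary}

\begin{proof}
From a rich pattern, choose a pair with $p>1$ and a pair with $q<n$, and add any other pair if these coincide. The result is rich, which gives (a). The patterns $T_2$ and $W_{n-1}$ have one pair each, whereas $T_3=\{(1,2),(1,3),(2,3)\}$ and $W_{n-2}=\{(1,n-1),(1,n),(2,n)\}$ are rich. This gives (b) and (c). Part (d) is Proposition~\ref{P_middle}.
\end{proof}

\begin{example}
Take an anonymous and responsive method for $100$ alternatives that contradicts a strict preference of $RGM$ at a single matrix. Since $\{(1,99),(2,100)\}$ is rich, there are a group and two alternatives $i,j$ with the following property. Each member ranks either $i$ first and $j$ ninety-ninth, or $i$ second and $j$ last. Nevertheless, the method ranks $j$ strictly above $i$ at the aggregated matrix.
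\end{example}

\section{Discussion}\label{Sec7}

Under anonymity and responsiveness, a method that departs from a strict preference of the row geometric mean cannot confine its violations of consensus to close or unimportant pairs. For some group it reverses a unanimous preference within the top three, and for some group it reverses a unanimous preference across almost the whole list. On the other hand, protecting a unanimous winner does not force the row geometric mean ranking. Hence group-coherence for choice cannot simply replace aggregation invariance in the theorem of \citet{Csato2018}.

All methods of Section~\ref{Sec5} preserve the relevant consensus strictly, so Theorem~\ref{Theo} is unchanged if $PC(P)$ demands $i\succ j$ at the aggregate. The requirement that a generic matrix has distinct entries is needed only in Proposition~\ref{P_single}. If it is dropped, the classification remains valid except possibly for single pairs $(p,q)$ with $1<p<q<n$, which we have not settled in that variant.

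Two further questions remain. We have not determined whether some pattern that is not rich becomes sufficient among continuous methods. We also do not know whether groups of a size depending only on $n$ are enough for every rich pattern. By Corollary~\ref{C_sharp}(d), such a size would have to be at least $n-2$ for $n\ge6$.

\end{document}
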